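# Reuse Models at the Sharp Rate with the Feature Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained model is worth reusing if a few new examples suffice to adapt it. For multi-class predictors regularized towards such a model, Ye et al. (2018) gave a generalization bound that is linear in the number of classes $C$ and in $\lambda^{-1/2}$, where $\lambda$ is the regularization weight. Vector contraction lowers $C$ to $\sqrt C$, which is known to be essentially tight in the worst case. We determine the rate, up to absolute constants, for *every* feature covariance. With $N$ examples, the classes are paid for only in the leading $\lceil N/C\rceil$ principal directions, and these directions enter through a log-determinant instead of a trace. The bound needs only second moments of the instances. It is free of $C$ for whitened high-dimensional features and logarithmic in $1/\lambda$ for low-rank ones. A matching lower bound holds for each covariance once the risk of the reused model is at least of order $\log(1/\delta)/N$. We also find the minimax excess risk of model reuse, and extend the guarantee to a learned semantic map between heterogeneous feature spaces.

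## 1. Introduction

When a deployed learner meets a changed environment, labels for the new task are usually scarce, while a model of the old task is at hand. A document classifier, for example, may face thousands of keywords with only two or three labeled documents per topic. The *learnware* paradigm (Zhou, 2016) asks for models that can be reused in this situation. To judge such reuse, one must know how many examples it needs.

The REFORM framework of Ye et al. (2018) transports an old model to the current feature space and uses the result as the center of a regularizer. Its justification is a generalization bound that shrinks with the risk of that center. The bound sees the features only through their largest norm, and so it charges every direction of the feature space for every class.

The inequality of Maurer (2016) reduces the class factor from $C$ to $\sqrt C$. Schliserman & Koren (2024) showed that $\sqrt C$ is needed, up to logarithms, for one specially designed feature distribution. This leaves open the cost of reuse for the features of a given task.

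This paper answers that question in terms of the feature covariance. Two effects appear. First, $N$ examples can be overfitted in all $C$ outputs along only about $N/C$ directions, which is the number of shots per class. The other directions carry no class factor. Second, a bounded loss saturates along a strong direction, so such a direction costs only the logarithm of its variance. We prove that these effects give the exact order of the worst-case generalization gap at each covariance, with no logarithmic slack.

The upper and lower bounds come first, followed by two implementations of reuse. Related work, case studies and a conclusion complete the main text. All proofs are in the supplementary material after the references.

## 2. Notations

The sample consists of $N$ independent copies of $(\mathbf x,\mathbf y)$, where $\mathbf x\in\mathbb R^d$ and $\mathbf y\in\{-1,1\}^C$ encodes one of $C\ge2$ classes. The matrix $\Sigma=\mathbb E[\mathbf x\mathbf x^\top]$, which is the covariance for centered instances, is finite. Its eigenvalues are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>d$.

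A *loss* is a function $\ell:\mathbb R^C\to[0,M]$ that is $L$-Lipschitz in the Euclidean norm. For $W\in\mathbb R^{d\times C}$, the expected and empirical means of $\ell(W^\top\mathbf x-\mathbf y)$ are $\epsilon(W)$ and $\epsilon_N(W)$. For a confidence level $\delta\in(0,1)$, put
$$k=\lceil N/C\rceil,\qquad K=\min\{C,N\},\qquad t=\log(3/\delta).$$
Note that $N\le Kk\le2N$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 3. Model Reuse and the Feature Spectrum

This section recalls the known guarantee, states the spectral bound, and shows that the latter cannot be improved at any covariance.

### 3.1. Model Reuse on Homogeneous Features

Let $W_0$ be a model fixed before the sample is drawn. Biased regularization solves
$$\min_W\ \epsilon_N(W)+\lambda\|W-W_0\|_F^2. \tag{1}$$
Any model whose objective is no larger than that of $W_0$ belongs to
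$$\mathcal W=\big\{W:\ \|W-W_0\|_F^2\le\epsilon_N(W_0)/\lambda,\ \ \epsilon_N(W)\le\epsilon_N(W_0)\big\}.$$
We study $\mathrm{Gap}=\sup_{W\in\mathcal W}\{\epsilon(W)-\epsilon_N(W)\}$. For $\|\mathbf x\|\le\chi$, Theorem 1 of Ye et al. (2018) states that, with probability at least $1-\delta$,
$$\mathrm{Gap}\le\frac{(\frac23+4LC\chi)M\log\frac1\delta}{N}+\Big(\frac{4LC\chi+2}{\sqrt\lambda}+\sqrt{2M\log\tfrac1\delta}\Big)\sqrt{\frac{\epsilon(W_0)}N}. \tag{2}$$

To state our bound, rescale the spectrum and split it at $k$:
$$s_j=\frac{L^2\sigma_j}{\lambda M},\qquad \Gamma(\theta)=K\sum_{j\le k}\log(1+\theta s_j),\qquad \Gamma=\Gamma(1),\qquad \tau=\sum_{j>k}s_j .$$
For a risk level $r>0$, define
$$\rho(r)=\max\Big\{u\in[0,M]:\ Nu^2\le M(r+u)\,\Gamma\Big(\frac r{r+u}\Big)\Big\},$$
$$\Phi(r)=\min\Big\{M,\ \ r+\sqrt{Mrs_1},\ \ \rho(r)+\sqrt{\frac{Mr(\tau+t)}N}\Big\}.$$
The third entry of $\Phi$ is the rate. The first two only record how large a risk in $\mathcal W$ can be.

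**Theorem 1.** *Fix any loss, any $W_0$, any $\lambda>0$ and any distribution with finite $\Sigma$. Let $r=\max\{\epsilon(W_0),Mt/N\}$. With probability at least $1-\delta$,*
$$\mathrm{Gap}\le c\,\Phi(r). \tag{3}$$
*In particular, with $D=\Gamma+\tau+t$, every $W\in\mathcal W$ then satisfies both*
$$\epsilon(W)\le\epsilon_N(W)+c\,\frac{MD}N+c\sqrt{\frac{MD\,\epsilon(W_0)}N}, \tag{4}$$
$$\epsilon(W)\le\epsilon_N(W)+c\sqrt{\frac rN\Big[\frac{L^2}\lambda\Big(K\sum_{j\le k}\sigma_j+\sum_{j>k}\sigma_j\Big)+Mt\Big]}. \tag{5}$$

Eq. 4 has the shape of Eq. 2, and it gives a rate $\mathcal O(1/N)$ when $\epsilon(W_0)=\mathcal O(1/N)$. The improvement lies in $D$. Vector contraction corresponds to $D=C\sum_js_j+t$. Theorem 1 removes the factor $C$ from all terms after the $k$-th, and replaces each of the first $k$ terms by its logarithm $\log(1+s_j)$. Either change can gain an unbounded factor (Section 6). The theorem assumes no convexity, smoothness, Bernstein condition or bound on $\|\mathbf x\|$. We have not optimized the absolute constant.

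### 3.2. Sharpness for Every Covariance

**Theorem 2.** *Fix $N,C,L,M,\lambda$, any positive semidefinite $\Sigma\ne0$, any $\delta\le10^{-4}$ and any $r\in[Mt/N,M/2]$. There are a loss, a model $W_0$ and a distribution with*
$$\mathbb E\mathbf x=0,\quad \mathbb E\mathbf x\mathbf x^\top=\Sigma,\quad \|\mathbf x\|^2\le16\max\{k\sigma_1,\operatorname{tr}\Sigma\},\quad \epsilon(W_0)=r,$$
*such that $\mathrm{Gap}\ge\Phi(r)/c$ with probability greater than $\delta$.*

In this range, no bound in terms of $(N,C,L,M,\lambda,\delta,\Sigma,\epsilon(W_0))$ can beat Eq. 3 by more than a constant, even at a single value of these parameters. The hard instances use non-convex losses and a $W_0$ of large norm, as the hypotheses of Eq. 2 allow. Taking the worst covariance settles the question in the original parameters.

**Corollary 1.** *Let $\|\mathbf x\|\le\chi$ and $r=\max\{\epsilon(W_0),Mt/N\}$. With probability at least $1-\delta$,*
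$$\mathrm{Gap}\le c\min\Big\{M,\ \sqrt{\frac rN\Big(\frac{L^2\chi^2\min\{C,N\}}\lambda+Mt\Big)}\Big\}.$$
*For $\delta$ and $r$ as in Theorem 2, this order is attained in dimension $d=k$.*

**Remark 1.** When $\epsilon(W_0)<Mt/N$, our $1/N$ term depends on $\lambda$, while that of Eq. 2 does not. Some dependence is necessary, because a single unlucky example already gives $\mathcal W$ the radius $\sqrt{M/(\lambda N)}$. Section D.3 turns this into a counterexample to Eq. 2, as printed, for small $\lambda$ and $\epsilon(W_0)$.

## 4. Implementations

The first implementation below is optimal among all learners over the same ball. The second treats heterogeneous features, where the prior is itself learned.

### 4.1. Implementation with Spectral Truncation

Suppose that $\Sigma$ is known, which requires no labels, and that $\epsilon(W_0)\le r$ for a known $r\in(0,M]$. The aim is to compete with the best model in
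$$\mathcal B=\{W:\|W-W_0\|_F^2\le r/\lambda\}.$$
If $Nr\le M\Gamma$, the *truncated rule* returns $W_0$. Otherwise it minimizes $\epsilon_N$ over those $W\in\mathcal B$ for which the columns of $W-W_0$ lie in the span of the first $k-1$ eigenvectors of $\Sigma$. We make no claim about the cost of this minimization.

**Theorem 3.** *The output $\widehat W$ of the truncated rule satisfies*
$$\mathbb E\,\epsilon(\widehat W)-\min_{W\in\mathcal B}\epsilon(W)\le c\min\Big\{r,\sqrt{\frac{Mr\Gamma}N}\Big\}.$$
*Conversely, for all $N,C,L,M,\lambda$, all $\Sigma\neq0$ and all $r\in(0,M]$, there are a loss and a model $W_0$ with the following property. Every learner with outputs in $\mathcal B$, possibly randomized, has expected excess risk at least $c^{-1}\min\{r,\sqrt{Mr\Gamma/N}\}$ on some distribution with $\mathbb E\mathbf x\mathbf x^\top=\Sigma$ and $\epsilon(W_0)\le r$.*

Thus $\Gamma$ is a cost of learning itself, whereas $\tau$ can be avoided. With $k$ shots per class, it suffices to rectify the old model in fewer than $k$ directions.

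### 4.2. Implementation with a Learned Semantic Map

In REFORM the prior $W_0(T)$ is an affine function of a plan $T$ in a transport polytope $\mathcal T$. Given a cost matrix $Q$, the plan may be trained together with the classifier. With the loss $\ell$ and no separate intercept, the joint objective of Ye et al. (2018, Eq. 10) reads
$$J(W,T)=\epsilon_N(W)+\lambda_1\|W-W_0(T)\|_F^2+\lambda_2\langle T,Q\rangle,\qquad\lambda_1,\lambda_2>0 .$$
The prior now depends on the sample, a case outside the statement of Eq. 2.

Assume that $Q$ and the map $W_0(\cdot)$ are independent of the sample, and that $\langle T,Q\rangle$ has a unique minimizer $T_0\in\mathcal T$. Put $W_0=W_0(T_0)$ and
$$\kappa=\max_{V\ne T_0}\frac{\|W_0(V)-W_0\|_F^2}{\langle V-T_0,Q\rangle},$$
where $V$ ranges over the vertices of $\mathcal T$ and an empty maximum is zero.

**Corollary 2.** *Define $\lambda$ by $1/\lambda=1/\lambda_1+\kappa/\lambda_2$. The bounds of Theorem 1 hold simultaneously for all $(W,T)$ with $J(W,T)\le J(W_0,T_0)$.*

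This covers every iterate of a descent method started at $(W_0,T_0)$. The size of the plan enters only through $\kappa$, and $\Gamma$ grows only logarithmically in $\kappa$.

## 5. Related Work

Fast rates governed by the risk of a source hypothesis were proved by Kuzborskij & Orabona (2017) for smooth scalar losses. Ye et al. (2018) stated the multi-class Lipschitz version studied here. Zhao et al. (2018) gave related bounds for combinations of models, with a factor $C^2$ for multi-class margins. Stability offers another route (Aghbalou & Staerman, 2023), and its high-probability bounds are now free of extra logarithms (Nguyen-Cung & Nguyen, 2026). It concerns the output of a stable algorithm, and does not control all of $\mathcal W$ under a non-convex loss.

The closest results concern vector-valued predictors in a Frobenius ball around a reference matrix. Maurer (2016) gives an upper bound of order $\sqrt{C\operatorname{tr}\Sigma/N}$ times the radius and the Lipschitz constant. Magen & Shamir (2023) showed that no bound free of $C$ holds in general. Schliserman & Koren (2024) matched $\sqrt{C/N}$ up to logarithms, even for convex losses. The exponent of $C$ in Corollary 1 is therefore due to these works. Our contribution is the rate at each covariance and risk level. Our lower bounds borrow two of their devices: the reference matrix identifies the instance (Magen & Shamir), and a packing of the output space encodes the labelings of a block of instances (Schliserman & Koren, building on Feldman, 2016). We add blocks whose sizes, masses and loss heights are fitted to a given spectrum.

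Logarithmic dependence on $C$ is available under the stronger assumption of $\ell_\infty$-Lipschitz continuity (Lei et al., 2019; Reeve & Kabán, 2020). Eigenvalue-dependent rates are familiar from local Rademacher analysis (Bartlett et al., 2005; Yousefi et al., 2018), where a Bernstein-type condition converts small excess risk into closeness of predictions. No such condition is available here, but we take peeling and the splitting of a spectrum from that literature. Log-determinants are also well known as the information gain of Gaussian processes (Srinivas et al., 2010).

## 6. Case Studies

We compare the bounds analytically. Let $\|\mathbf x\|\le\chi$ and $\Lambda=L^2\chi^2/(\lambda M)$. Up to constants and confidence terms, each bound has a leading term $\sqrt{MD_0\,\epsilon(W_0)/N}$. The table lists $D_0$. Its last column is an upper estimate of $\Gamma+\tau$.

| Features | Eq. 2 | Vector contraction | Theorem 1 |
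|---|---|---|---|
| Arbitrary | $C^2\Lambda$ | $C\Lambda$ | $K\Lambda$ |
| Whitened, $\sigma_1\le\chi^2/d$ | $C^2\Lambda$ | $C\Lambda$ | $(1+2N/d)\Lambda$ |
| $\sigma_j\le\chi^2j^{-p}$, $p>1$, $1\le\Lambda\le k^p$ | $C^2\Lambda$ | $C\Lambda$ | $\mathcal O_p(K\Lambda^{1/p})$ |
| Rank $m\le k$ | $C^2\Lambda$ | $C\Lambda$ | $Km\log(1+\Lambda/m)$ |

The first two rows use $\log(1+s)\le s$ and $Kk\le2N$. The third follows by comparing sums with integrals, and the fourth by concavity. In the few-shot regime $d\ge N$, whitened features remove the number of classes entirely. Under polynomial decay, the exponent of $1/\lambda$ in the gap falls from $1/2$ to $1/(2p)$.

## 7. Conclusion

We have determined the generalization gap of multi-class model reuse for every feature covariance, together with the corresponding minimax excess risk. Both are governed by a log-determinant over as many principal directions as there are examples per class. The exact tail of the gap when $\epsilon(W_0)\ll Mt/N$ remains open, as do the sharp spectral rates for restricted families such as convex losses.

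---

# Supplementary Material

## A. Preliminaries

Write $P$ and $P_N$ for the population and empirical means. All classes below are continuously indexed by subsets of a Euclidean space, so their suprema may be taken over countable subsets. We use three published results.

**Fact 1** (Bousquet, 2002). Let $\mathcal F$ be a class of $[0,1]$-valued functions with variances at most $v$. Let $Z$ be either $\sup_{\mathcal F}(P-P_N)f$ or $\sup_{\mathcal F}(P_N-P)f$. For $u>0$, with probability at least $1-e^{-u}$,
$$Z\le\mathbb EZ+\sqrt{\frac{2u(v+2\mathbb EZ)}N}+\frac u{3N}\le2\mathbb EZ+\sqrt{\frac{2vu}N}+\frac{4u}{3N}.$$

**Fact 2** (Maurer, 2016). Let $\phi_i:\mathbb R^m\to\mathbb R$ be 1-Lipschitz. Let the $\varepsilon_i$ and the coordinates of the $\boldsymbol\varepsilon_i\in\mathbb R^m$ be independent uniform signs. For any set of sequences $(\mathbf u_i)_{i\le N}$ in $\mathbb R^m$,
$$\mathbb E\sup\sum_i\varepsilon_i\phi_i(\mathbf u_i)\le\sqrt2\,\mathbb E\sup\sum_i\langle\boldsymbol\varepsilon_i,\mathbf u_i\rangle .$$

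**Fact 3** (Klein & Young, 2015). Let $\hat p$ be the mean of $N$ independent Bernoulli$(p)$ variables. If $p,\eta\in(0,\frac12]$ and $\eta^2pN\ge3$, then $\Pr\{\hat p\le(1-\eta)p\}\ge e^{-9\eta^2pN}$.

**Normalization.** We work in an eigenbasis of $\Sigma$. Each proof chooses a radius $B>0$ and sets
$$W=W_0+BU,\qquad\xi=\frac{LB}M\mathbf x,\qquad f_U=\frac{\ell(W^\top\mathbf x-\mathbf y)}M,\qquad a_j=\frac{\lambda B^2}Ms_j .$$
Then $\mathbb E\xi\xi^\top=\operatorname{diag}(a_j)$. For each example, $f_U\in[0,1]$ is a 1-Lipschitz function of $U^\top\xi$.

Let $\mathcal U$ be the Frobenius unit ball and $U_j\in\mathbb R^C$ the $j$-th row of $U$. Let $U'$ be $U$ with the rows $j\ge k$ set to zero, and $\mathcal U'=\{U':U\in\mathcal U\}$. Finally, put
$$b=r/M,\qquad G_v=K\sum_{j\le k}\log(1+a_j/v).$$

**Lemma 1.** *Let $g=\rho(r)/M$ and $w=b+g$. If $g<1$, then $Ng^2=w\,\Gamma(b/w)$. In all cases,*
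$$\tfrac12\min\{1,\sqrt{bs_k}\}\le g\le\min\Big\{\sqrt{\frac{b\Gamma}N}+\frac\Gamma N,\ \sqrt{\frac{bK\sum_{j\le k}s_j}N}\Big\}.$$

*Proof.* By definition $Ng^2\le w\Gamma(b/w)$. If $g<1$, maximality and continuity force equality. The upper bounds follow from $\Gamma(b/w)\le\Gamma$ and from $\log(1+u)\le u$.

For the lower bound we may assume $g<1$. Since $Kk\ge N$,
$$g^2\ge w\log(1+bs_k/w)\ge\tfrac12\min\{w,bs_k\}.$$
If the minimum is $w$, then $g^2>g/2$, so $g>1/2$. Otherwise $g^2\ge bs_k/2$. ∎

## B. Proof of Theorem 1

### B.1. The Leading Directions

**Lemma 2.** *Let $v>0$.*

*(i) If $a_1\le v$, then $\mathbb E\sup_{\mathcal U'}(P-P_N)f_U\le5\sqrt{vG_v/N}$.*

*(ii) Let $u\ge1$ and suppose that $\eta:=\sqrt{(G_v+u)/(Nv)}\le1/60$. With probability at least $1-e^{-u}$, every $U\in\mathcal U'$ satisfies*
$$(P-P_N)f_U\le60\,\eta\max\{v,P_Nf_U\}.$$

*Proof.* Split the indices $j<k$ into $I=\{j:a_j>v\}$ and $I^c=\{j:a_j\le v\}$. Both sets are empty if $k=1$, and $K=C$ if $k\ge2$. In either case $C\sum_{j<k}\log(1+a_j/v)\le G_v$.

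*Covering.* The set $\mathcal E=\{(\sqrt{a_j/v}\,U_j)_{j\in I}:U\in\mathcal U'\}$ is an ellipsoid in $\mathbb R^{C|I|}$ that contains the unit ball. Take a maximal 1-separated subset. The open balls of radius $1/2$ around its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes, and using $3\sqrt z\le(1+z)^2$ for $z\ge1$, its size is at most
$$\prod_{j\in I}\big(3\sqrt{a_j/v}\big)^C\le e^{2G_v}.$$
So $\mathcal U'$ is covered by at most $e^{2G_v}$ cells of the form
$$\mathcal C=\Big\{U\in\mathcal U':\sum_{j\in I}a_j\|U_j-U_j^\circ\|^2\le v\Big\}.$$
If $I$ is empty, the only cell is $\mathcal U'$.

*One cell.* Let $S_j=\sum_i\xi_{ij}\boldsymbol\varepsilon_i\in\mathbb R^C$, so that $\mathbb ES_j=0$ and $\mathbb E\|S_j\|^2=NCa_j$. Symmetrization and Fact 2 give
$$\mathbb E\sup_{\mathcal C}(P-P_N)f_U\le\frac{2\sqrt2}N\,\mathbb E\sup_{\mathcal C}\Big[\sum_{j\in I}\langle U_j-U_j^\circ,S_j\rangle+\sum_{j\in I^c}\langle U_j,S_j\rangle\Big].$$
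By Cauchy–Schwarz, the bracket is at most $(v\sum_I\|S_j\|^2/a_j)^{1/2}+(\sum_{I^c}\|S_j\|^2)^{1/2}$. By Jensen's inequality, the mean of this is at most $(2NC\sum_{j<k}\min\{v,a_j\})^{1/2}$. Since $\min\{1,z\}\le\log(1+z)/\log2$ and $4/\sqrt{\log2}<5$,
$$\mathbb E\sup_{\mathcal C}(P-P_N)f_U\le5\sqrt{vG_v/N}.$$
This proves (i).

*Peeling.* For each cell and each integer $l\ge0$, apply Fact 1 to the class $\{f_U:U\in\mathcal C,\ Pf_U\le2^lv\}$, if it is nonempty. Its variances are at most $2^lv$. Use the confidence parameter $u_l=2G_v+2^{l+1}u\le2^{l+1}Nv\eta^2$. The total failure probability is at most $\sum_le^{-2^{l+1}u}\le e^{-u}$. Outside the failure event, each of these classes satisfies
$$(P-P_N)f_U\le10v\eta+2^{l+1}v\eta+\tfrac43\,2^{l+1}v\eta^2\le15\cdot2^lv\eta .$$
For a given $U$, the least admissible $l$ has $2^lv\le2\max\{v,Pf_U\}$. Hence $(P-P_N)f_U\le30\eta\max\{v,Pf_U\}$. As $30\eta\le1/2$, this implies $\max\{v,Pf_U\}\le2\max\{v,P_Nf_U\}$, and (ii) follows. ∎

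### B.2. The Remaining Directions

The effect of the remaining directions is bounded by a Euclidean norm. A norm is an average of absolute values of scalar linear functions, and this removes the class factor.

**Lemma 3.** *Every $U\in\mathcal U$ satisfies $P|f_U-f_{U'}|\le\sqrt{a_k}$. With probability at least $1-e^{-t}$,*
$$\zeta:=\sup_{\mathcal U}P_N|f_U-f_{U'}|\le c\Big(\sqrt{a_k}+\sqrt{\frac{\sum_{j>k}a_j}N}+\frac tN\Big).$$

*Proof.* Let $\tilde\xi$ be $\xi$ with the coordinates $j<k$ set to zero, and let $q_U=\min\{1,\|U^\top\tilde\xi\|\}$. Then $|f_U-f_{U'}|\le q_U$ and $Pq_U^2\le\sum_{j\ge k}a_j\|U_j\|^2\le a_k$. This gives the first claim.

For a standard Gaussian vector $\mathbf g\in\mathbb R^C$, we have $\|U^\top\tilde\xi\|=\sqrt{\pi/2}\,\mathbb E_{\mathbf g}|\langle U\mathbf g,\tilde\xi\rangle|$ and $\mathbb E\|U\mathbf g\|\le\|U\|_F\le1$. Therefore
$$\sup_{\mathcal U}P_Nq_U\le\sqrt{\pi/2}\,\sup_{\|\mathbf w\|\le1}P_N|\langle\mathbf w,\tilde\xi\rangle| .$$
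By symmetrization and Fact 2 with $m=1$, the last supremum has mean at most $\sqrt{a_k}+2\sqrt2\,(\sum_{j\ge k}a_j/N)^{1/2}$.

Let $Z=\sup_{\mathcal U}(P_N-P)q_U$. Then $\zeta\le\sqrt{a_k}+Z$ and $\mathbb EZ\le\mathbb E\sup_{\mathcal U}P_Nq_U$. For $t\le N$, Fact 1 with variance bound $a_k$ gives the claim. For $t>N$ it follows from $\zeta\le1$. ∎

### B.3. Combining the Two Parts

Take $B^2=4r/\lambda$, so that $a_j=4bs_j$. We use three events, each of which fails with probability at most $e^{-t}=\delta/3$.

The first comes from Fact 1 for the single function $f_0$. Since $Pf_0\le b$ and $t/N\le b$, it gives $P_Nf_0\le4b$. On this event, every $W\in\mathcal W$ equals $W_0+BU$ with $U\in\mathcal U$ and $P_Nf_U\le4b$. For such $U$,
$$(P-P_N)f_U\le Pf_U\le\min\{1,\ b+\sqrt{a_1}\}.$$
This accounts for the first two entries of $\Phi$.

For the third entry, let $g$ and $w$ be as in Lemma 1. If $g\ge1/2$, then $(P-P_N)f_U\le2g$ and we are done. Otherwise Lemma 1 gives $Ng^2=w\Gamma(b/w)$ and $\sqrt{a_k}\le4g$. Take $v=3600w$ and $u=t$ in Lemma 2(ii). Then $G_v\le\Gamma(b/w)=Ng^2/w$, so
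$$\eta^2\le\frac{g^2/w+t/N}v\le\frac{g+b}v=\frac1{3600},$$
as required. Put $z=\sqrt{bt/N}$, which is at least $t/N$. Then
$$\eta v\le60\sqrt{g^2+wt/N}\le60\sqrt{g^2+z^2+gz}\le60(g+z).$$
We also have $P_Nf_{U'}\le4b+\zeta\le v+\zeta$. On the events of Lemmas 2(ii) and 3, therefore,
$$(P-P_N)f_U\le\sqrt{a_k}+\zeta+60\eta(v+\zeta)\le\sqrt{a_k}+2\zeta+3600(g+z)\le c\big(g+\sqrt{b\tau/N}+z\big).$$
Multiplying by $M$ proves Eq. 3.

Eqs. 4 and 5 follow from the two upper bounds in Lemma 1. For Eq. 4 we also use $\sqrt{MrD/N}\le\sqrt{MD\epsilon(W_0)/N}+MD/N$, which holds because $t\le D$. ∎

## C. Proof of Theorem 2

### C.1. Building a Loss and a Distribution

The first lemma lets us prescribe a separate loss at each instance. It is a form of the device of Magen & Shamir (2023).

**Lemma 4.** *Fix $B,R>0$ and a finite set $\Xi\subset\mathbb R^d$. Give each $\xi\in\Xi$ any label and any 1-Lipschitz function $\phi_\xi:\mathbb R^C\to[0,1]$. There are a model $W_0$ and a loss $\ell$ such that $f_U=\phi_\xi(U^\top\xi)$ at every $\xi\in\Xi$, for all $\|U\|_F\le R$.*

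*Proof.* Let $\mathbf x=M\xi/(LB)$. Choose a matrix $W_1$ such that $W_1^\top$ is injective on these finitely many points, and let $W_0$ be a large multiple of $W_1$. The balls with centers $W_0^\top\mathbf x-\mathbf y$ and radius $BR\max\|\mathbf x\|$ are then at mutual distance at least $M/L$.

On the ball belonging to $\xi$, set $\ell(W_0^\top\mathbf x-\mathbf y+\mathbf z)=M\phi_\xi(L\mathbf z/M)$. This function is $L$-Lipschitz within each ball. It is also $L$-Lipschitz across balls, since its values lie in $[0,M]$. Extend it to $\mathbb R^C$ with the same Lipschitz constant (McShane's extension) and clip it to $[0,M]$. ∎

We use $R=1$ unless stated otherwise.

Call a finite family $(\xi_\alpha,\pi_\alpha)$ *admissible* if the $\xi_\alpha$ are distinct positive multiples of coordinate vectors, the masses $\pi_\alpha>0$ sum to at most $1/2$, and $\sum_\alpha\pi_\alpha\xi_\alpha\xi_\alpha^\top\preceq\operatorname{diag}(a_j)$.

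Such a family has a *completion* to a centered distribution with covariance exactly $\operatorname{diag}(a_j)$. Put mass $\pi_\alpha/2$ on each of $\pm\xi_\alpha$. The missing covariance is a diagonal matrix $\operatorname{diag}(a_j')$, with trace $A'$. If $A'>0$, choose $q\in[\frac14,\frac12]$ so that $\sqrt{A'/q}$ differs from every $\|\xi_\alpha\|$, and put mass $qa_j'/(2A')$ on each of $\pm\sqrt{A'/q}\,\mathbf e_j$. Put the remaining mass at the origin. The added points have squared norm at most $4\sum_ja_j$.

### C.2. Shattering a Prescribed Spectrum

**Lemma 5.** *Let $0<g\le v\le2$ and $Ng^2\le vG_v$. There are an admissible family $(\xi_\alpha,\pi_\alpha)$, heights $h_\alpha\in(0,\frac12]$, and 1-Lipschitz functions $\psi_\alpha:\mathbb R^C\to[0,h_\alpha]$ with $\psi_\alpha(0)=0$, such that:*

*(a) $\|\xi_\alpha\|^2\le16ka_1$ and $\dfrac1{16N}\le\pi_\alpha\le\dfrac{3v^2}{16Ng^2}$;*

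*(b) $\sum_\alpha\pi_\alpha h_\alpha\le v/4$ and $H:=\sum_\alpha h_\alpha\sqrt{\pi_\alpha/N}\ge g/14$;*

*(c) for every set $S$ of indices, some $U\in\mathcal U$ satisfies $\psi_\alpha(U^\top\xi_\alpha)=h_\alpha\mathbf 1\{\alpha\in S\}$ for all $\alpha$.*

*Proof.* The conclusions persist when the $a_j$ are increased. We may therefore shrink them by a common factor until $Ng^2=vG_v$. Below, $j$ ranges over the indices $j\le k$ with $a_j>0$. Define
$$\gamma_j=\log(1+a_j/v),\qquad\bar\gamma=\sum_j\gamma_j,\qquad w_j=\sqrt{\gamma_j/\bar\gamma},\qquad\beta_j=1-e^{-\gamma_j}=\frac{a_j}{v+a_j},$$
$$m_j=\lceil\gamma_j/2\rceil,\qquad n_j=Km_j,\qquad p_j=\frac1{16}\Big(vw_j^2+\frac{n_j}N\Big),\qquad h_j=\frac{w_j}8\sqrt{\frac{v\beta_j}{p_j}} .$$
Then $K\bar\gamma=Ng^2/v$. Also $h_j\le1/2$, because $p_j\ge vw_j^2/16$.

Block $j$ consists of $n_j$ points $\xi_\alpha=\vartheta_\alpha\sqrt{a_j/p_j}\,\mathbf e_j$, with distinct $\vartheta_\alpha\in[\frac12,1]$. Each has mass $\pi_\alpha=p_j/n_j$ and height $h_\alpha=h_j$. The second moment of block $j$ is at most $a_j$, and
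$$\sum_jp_j\le\frac1{16}\Big(v+\frac{K\bar\gamma}{2N}+\frac{Kk}N\Big)\le\frac{2+1+2}{16}<\frac12 .$$
So the family is admissible.

(a) The norm bound follows from $p_j\ge K/(16N)\ge1/(16k)$. The mass bounds follow from
$$16\pi_\alpha=\frac{vw_j^2}{n_j}+\frac1N,\qquad\frac{vw_j^2}{n_j}\le\frac{2v}{K\bar\gamma}=\frac{2v^2}{Ng^2},\qquad g\le v.$$

(b) We have $\gamma_j/(1+\gamma_j)\le\beta_j\le\min\{1,\gamma_j\}$ and $(1+\gamma_j)/3\le m_j\le1+\gamma_j/2$. Hence $\gamma_j/3\le\beta_jm_j\le3\gamma_j/2$. Moreover,
$$H=\frac18\sqrt{\frac{vK}N}\sum_jw_j\sqrt{\beta_jm_j},\qquad\sqrt{\frac{vK}N}\sum_jw_j\sqrt{\gamma_j}=\sqrt{\frac{vK\bar\gamma}N}=g .$$
It follows that $g/14\le H\le g/6$. Using $\sqrt{p_j}\le\frac14(w_j\sqrt v+\sqrt{n_j/N})$, we get
$$\sum_\alpha\pi_\alpha h_\alpha=\frac18\sum_jw_j\sqrt{v\beta_jp_j}\le\frac v{32}+\frac H4\le\frac v4 .$$

(c) In the ball of radius $w_j$ in $\mathbb R^C$, take a maximal $w_j2^{-m_j}$-separated set that contains the origin. The balls of radius $w_j2^{-m_j}$ around its points cover the large ball, so it has at least $2^{Cm_j}\ge2^{n_j}$ points. Assign distinct points $\mathbf z_{j,A}$ of this set to the subsets $A$ of block $j$, with $\mathbf z_{j,\emptyset}=0$.

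Fix $\alpha$ in block $j$. Since $2^{m_j}\le2\sqrt{1+a_j/v}$, the points $\|\xi_\alpha\|\mathbf z_{j,A}$ are separated by at least
$$\frac12\sqrt{\frac{a_j}{p_j}}\cdot\frac{w_j}{2\sqrt{1+a_j/v}}=2h_j .$$
Define
$$\psi_\alpha(\mathbf u)=\Big(h_j-\operatorname{dist}\big(\mathbf u,\{\|\xi_\alpha\|\mathbf z_{j,A}:A\ni\alpha\}\big)\Big)_+ .$$
This function is 1-Lipschitz and equals $h_j\mathbf 1\{\alpha\in A\}$ at $\|\xi_\alpha\|\mathbf z_{j,A}$. In particular it vanishes at the origin.

Given $S$, let $U_j=\mathbf z_{j,A}$, where $A$ is the part of $S$ in block $j$, and let the other rows vanish. Then $\|U\|_F^2\le\sum_jw_j^2=1$ and $U^\top\xi_\alpha=\|\xi_\alpha\|U_j$, which proves (c). ∎

**Lemma 6.** *Consider finitely many events with probabilities $\pi_\alpha\in[\frac1{16N},\frac12]$ and empirical frequencies $\hat\pi_\alpha$. For $h_\alpha>0$, let $Z=\sum_\alpha h_\alpha(\pi_\alpha-\hat\pi_\alpha)_+$ and $H=\sum_\alpha h_\alpha\sqrt{\pi_\alpha/N}$. Then $\Pr\{Z\ge H/34\}\ge1/1156$.*

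*Proof.* The centered binomial $X=N(\hat\pi_\alpha-\pi_\alpha)$ has variance $V\ge N\pi_\alpha/2\ge1/32$. Thus $\mathbb EX^4\le3V^2+V\le35V^2$. Hölder's inequality gives
$$\mathbb E|X|\ge V^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{N\pi_\alpha/70}.$$
Since $\mathbb E(-X)_+=\frac12\mathbb E|X|$, we get $\mathbb EZ\ge H/17$. Minkowski's inequality gives $\mathbb EZ^2\le H^2$. The Paley–Zygmund inequality finishes the proof. ∎

### C.3. Three Hard Instances

Take $B^2=r/(2\lambda)$, so that $a_j=bs_j/2$. Let $g_0=\rho(r)/M$, which is positive because $\Sigma\ne0$. Then
$$\Phi(r)/M\le g_0+\min\big\{1,\ b+\sqrt{bs_1},\ \sqrt{b\tau/N}\big\}+\sqrt{bt/N}.$$
For each of the three terms we give an instance on which $\mathrm{Gap}/M$ is at least a constant multiple of that term, with probability greater than $\delta$. The instance for the largest term proves the theorem.

Each instance is realized by Lemma 4 and has $Pf_0=b$. Each also satisfies $\|\xi\|^2\le16\max\{ka_1,\sum_ja_j\}$, which is the stated bound on $\|\mathbf x\|^2$.

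**The first term.** Put $v=b+g_0\le3/2$ and $g=g_0/\sqrt2$. Since $\log(1+2z)\le2\log(1+z)$, we have $Ng_0^2\le v\Gamma(b/v)\le2vG_v$. Apply Lemma 5 and complete the family. Let $\hat\pi_\alpha$ be the frequency of $\{\pm\xi_\alpha\}$ in the sample. In both cases below, set $\phi_{-\xi_\alpha}(\mathbf u)=\phi_{\xi_\alpha}(-\mathbf u)$.

*Case $g_0\le b$.* Here $v\le2b$, so $b_0:=b-\sum_\alpha\pi_\alpha h_\alpha\ge b/2$. Let $\phi_{\xi_\alpha}=b_0+h_\alpha-\psi_\alpha$, and let $\phi\equiv b_0$ at the points added by the completion.

Every sample has $P_Nf_0\ge b/2$, and $f_U\le f_0$ pointwise for all $U\in\mathcal U$. Hence $W_0+B\mathcal U\subseteq\mathcal W$. Apply Lemma 5(c) with $S=\{\alpha:\hat\pi_\alpha\ge\pi_\alpha\}$. The resulting $U$ has
$$(P-P_N)f_U=\sum_\alpha h_\alpha(\pi_\alpha-\hat\pi_\alpha)_+ .$$
By Lemma 6, this is at least $g/(14\cdot34)$ with probability at least $1/1156>\delta$.

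*Case $g_0>b$.* Here $v^2\le8g^2$, so $\pi_\alpha\le3/(2N)$. Let $\phi_{\xi_\alpha}=b+\psi_\alpha$, and let $\phi\equiv b$ at the added points. Apply Lemma 5(c) with $S=\{\alpha:\hat\pi_\alpha=0\}$. Then $P_Nf_U=P_Nf_0=b$, so the model lies in $\mathcal W$. Its normalized gap is $Z=\sum_{\alpha\in S}\pi_\alpha h_\alpha$.

Put $H'=\sum_\alpha\pi_\alpha h_\alpha$. Since $\pi_\alpha\le1/2$, we have $(1-\pi_\alpha)^N\ge4^{-N\pi_\alpha}\ge1/8$. Thus $\mathbb EZ\ge H'/8$, while $Z\le H'$. It follows that $\Pr\{Z\ge H'/16\}\ge1/16$. Finally, $\pi_\alpha\ge1/(16N)$ gives $H'\ge H/4\ge g/56$.

**The second term.** If $\tau\le2Ns_k$, Lemma 1 bounds this term by $3g_0$, and the previous instance suffices. So assume $A:=\sum_{j>k}a_j>2Na_k$. Draw an index $J>k$ with $\Pr\{J=j\}=a_j/A\le1/(2N)$. With independent uniform signs, let
$$\xi=\sum_{j\le k}\varepsilon_j\sqrt{a_j}\,\mathbf e_j+\varepsilon_0\sqrt A\,\mathbf e_J .$$
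This vector is centered and has the required covariance. At every support point, let $\phi(\mathbf u)$ be $b+(|u_1|-|u_2|)/2$ clipped to $[0,1]$. Put
$$\mu=\min\big\{1,\ b+\sqrt{a_1/2},\ \sqrt{A/(2N)}\big\},\qquad\nu=(\mu-b)_+ .$$
Then $\mu$ is at least half of the second term.

Set $U_{1,1}=\nu/\sqrt{a_1}$, and set $U_{j,2}=\mu/\sqrt A$ for each value $j$ of $J$ seen in the sample. Let all other entries vanish. Then $\|U\|_F^2\le\frac12+N\mu^2/A\le1$.

When $J$ takes a seen value, $f_U=b+(\nu-\mu)/2\in[b/2,b]$. Since $f_0\equiv b$, the model lies in $\mathcal W$. When $J$ takes an unseen value, $f_U=b+\nu/2\le1$. The unseen values have total probability at least $1/2$. Hence $(P-P_N)f_U\ge\mu/4$ for every sample.

**The third term.** Complete the family consisting of the single point $\sqrt{a_1}\mathbf e_1$ with mass $b$. Let $\phi\equiv1$ at $\pm\sqrt{a_1}\mathbf e_1$ and $\phi\equiv0$ elsewhere. Since $W_0\in\mathcal W$, we have $\mathrm{Gap}/M\ge b-\hat b$, where $\hat b$ is the mean of $N$ Bernoulli$(b)$ variables.

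If $t<54$, Lemma 6 gives $b-\hat b\ge\sqrt{b/N}/34\ge\sqrt{bt/N}/c$ with probability greater than $\delta$. If $t\ge54$, apply Fact 3 with $\eta^2=t/(18Nb)\le1/18$. It gives $b-\hat b\ge\sqrt{bt/(18N)}$ with probability at least $e^{-t/2}=\sqrt{\delta/3}>\delta$. ∎

## D. Proofs of the Remaining Statements

### D.1. Theorem 3

Take $B^2=r/\lambda$. Then $a_j=bs_j$, $G_b=\Gamma$ and $\mathcal B=W_0+B\mathcal U$.

*Upper bound.* If $Nb\le\Gamma$, the rule returns $W_0$, whose excess risk is at most $r=\min\{r,\sqrt{Mr\Gamma/N}\}$.

Suppose that $\Gamma<Nb$. Then $\log(1+s_k)\le\Gamma/N<1$, so $s_k\le2\Gamma/N$ and $a_k\le2b\Gamma/N$. Let $\widehat U$ minimize $P_Nf_U$ over $\mathcal U'$, and let $U_*$ minimize $Pf_U$ over $\mathcal U$. By Lemma 3,
$$\mathbb EP_Nf_{\widehat U}\le Pf_{U_*'}\le Pf_{U_*}+\sqrt{2b\Gamma/N}.$$
It remains to show that $\mathbb E(P-P_N)f_{\widehat U}\le c\sqrt{b\Gamma/N}$. If $s_1\le1$, this is Lemma 2(i) with $v=b$.

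If $s_1>1$, then $1<2\Gamma<2Nb$. Fix $u\ge1$ and put $v=3600(b+u/N)$. As $G_v\le\Gamma<Nb$, Lemma 2(ii) applies. By Fact 1, $P_Nf_{\widehat U}\le P_Nf_0\le v$ with probability at least $1-e^{-u}$. So, with probability at least $1-2e^{-u}$,
$$(P-P_N)f_{\widehat U}\le3600\sqrt{(b+u/N)(\Gamma+u)/N}\le3600(1+2u)\sqrt{b\Gamma/N}.$$
Integrating this tail bound gives the claim.

*Lower bound.* We use Assouad's method. Apply Lemma 5 with $v=b$ and $g=\min\{b,\sqrt{b\Gamma/N}\}$, and complete the family. By Lemma 4, realize
$$\phi_{\xi_\alpha}(\mathbf u)=\psi_\alpha(\mathbf u),\qquad\phi_{-\xi_\alpha}(\mathbf u)=h_\alpha-\psi_\alpha(-\mathbf u),$$
with $\phi\equiv0$ at the added points.

Let $\nu_\alpha=1/(8\sqrt{N\pi_\alpha})\le1/2$. For a sign vector $\omega$, let $P_\omega$ give the points $\pm\xi_\alpha$ the masses $\pi_\alpha(1\pm\omega_\alpha\nu_\alpha)/2$, leaving all other masses unchanged. Every $P_\omega$ has the required second moment, and $P_\omega f_0\le\sum_\alpha\pi_\alpha h_\alpha\le b$.

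Writing $z_\alpha=\psi_\alpha(U^\top\xi_\alpha)\in[0,h_\alpha]$, we have
$$P_\omega f_U=\sum_\alpha\pi_\alpha\big[h_\alpha/2+\omega_\alpha\nu_\alpha(z_\alpha-h_\alpha/2)\big].$$
By Lemma 5(c), a single $U\in\mathcal U$ minimizes all summands at once. The normalized excess risk of any $U\in\mathcal U$ is therefore
$$\sum_\alpha\pi_\alpha\nu_\alpha\big[z_\alpha\mathbf 1\{\omega_\alpha=1\}+(h_\alpha-z_\alpha)\mathbf 1\{\omega_\alpha=-1\}\big].$$

If two sign vectors differ only at $\alpha$, the Kullback–Leibler divergence between their sample laws is
$$N\pi_\alpha\nu_\alpha\log\frac{1+\nu_\alpha}{1-\nu_\alpha}\le4N\pi_\alpha\nu_\alpha^2=\frac1{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. For any learner, the expectations of the $\alpha$-th bracket under the two laws thus sum to at least $h_\alpha/2$. Averaging over uniform $\omega$, the expected normalized excess risk is at least
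$$\frac14\sum_\alpha\pi_\alpha\nu_\alpha h_\alpha=\frac H{32}\ge\frac g{448}.$$
Some $\omega$ attains this value. ∎

### D.2. Corollaries 1 and 2

*Corollary 1.* The upper bound follows from Eq. 5, $\operatorname{tr}\Sigma\le\chi^2$ and $\mathrm{Gap}\le M$.

For the lower bound, apply Theorem 2 with $\Sigma=\chi^2I_k/(16k)$. Its instances satisfy $\|\mathbf x\|\le\chi$, and $s_1=s_k$. Lemma 1 and $r\ge\sqrt{Mrt/N}$ give
$$\Phi(r)\ge\tfrac12\min\big\{M,\ \sqrt{Mrs_1}+\sqrt{Mrt/N}\big\}.$$
Finally, $Kk\le2N$ gives $Mrs_1\ge L^2\chi^2Kr/(32\lambda N)$. ∎

*Corollary 2.* Let $q(T)=\langle T-T_0,Q\rangle\ge0$. The function $\|W_0(T)-W_0\|_F^2-\kappa q(T)$ is convex and nonpositive at every vertex, so it is nonpositive on $\mathcal T$. The condition $J(W,T)\le J(W_0,T_0)$ reads
$$\epsilon_N(W)+\lambda_1\|W-W_0(T)\|_F^2+\lambda_2q(T)\le\epsilon_N(W_0).$$
It implies $\epsilon_N(W)\le\epsilon_N(W_0)$. By Cauchy–Schwarz, it also implies
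$$\|W-W_0\|_F\le\|W-W_0(T)\|_F+\sqrt{\kappa q(T)}\le\sqrt{(1/\lambda_1+\kappa/\lambda_2)\,\epsilon_N(W_0)} .$$
So $W\in\mathcal W$, with $W_0$ and $\lambda$ independent of the sample, and Theorem 1 applies. ∎

### D.3. The Example of Remark 1

Let $C=2$, $L=M=\chi=1$, $\delta=10^{-4}$, $\lambda=N^{-2}$ and $p=2\delta/N$. In dimension $2N+1$, let $\mathbf x$ be uniform on $\pm\mathbf e_0$ with probability $p$, and uniform on $\pm\mathbf e_1,\dots,\pm\mathbf e_{2N}$ otherwise. Apply Lemma 4 with $B=1$ and $R=\sqrt N$, taking $\phi\equiv1$ at $\pm\mathbf e_0$ and $\phi(\mathbf u)=\min\{1,\|\mathbf u\|\}$ elsewhere. Then $\epsilon(W_0)=p$.

With probability $Np(1-p)^{N-1}\ge2\delta(1-2\delta)>\delta$, exactly one example equals $\pm\mathbf e_0$. In that case $\epsilon_N(W_0)=1/N$, and $\mathcal W$ has radius $\sqrt N$. Give $W-W_0$ a unit row in each of $N$ unseen directions, and zero rows elsewhere. Then $W\in\mathcal W$, $\epsilon_N(W)=1/N$ and $\epsilon(W)\ge1/2$.

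The right side of Eq. 2 tends to $10\sqrt{2\delta}<0.15$ as $N\to\infty$. Hence Eq. 2 fails on this instance for all large $N$.
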